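\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[english]{babel}

\newcommand{\cO}{{\mathcal O}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\bV}{{\mathbf V}}
\newcommand{\bH}{{\mathbf H}}
\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{\Large Sharp decay properties of a Stokes--plate interaction\\ in a cavity with a shallow edge}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a three-dimensional Stokes flow in a cavity beneath an undamped clamped plate, which occupies a smooth bounded planar domain. The depth of the cavity is assumed comparable to $d^\alpha$, where $d$ is the distance to the edge of the plate and $\alpha\ge0$. For the Kirchhoff plate (with rotational inertia), where only the rate $1/t$ was known, we prove that the coupled system is exponentially stable if and only if $5/3\le\alpha\le2$. For $\alpha<5/3$ the exact uniform decay rate of its strong solutions is $t^{-1/s}$, with $s=\min\{1,5-3\alpha\}$. For the Euler--Bernoulli plate, exponential stability holds if and only if $\alpha\le2$. When $\alpha>2$, all solutions of either model tend to zero, but even strong solutions have no uniform rate. We close with a consequence for optimal control over an infinite horizon.
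\end{abstract}

\section*{Introduction}

This work concerns the long-time behaviour of the fluid-structure system \eqref{e:model} below. A Stokes flow fills a cavity $\cO\subset\R^3$, whose flat lid $\Omega$ is a clamped plate with rotational inertia parameter $\rho\ge0$. The viscosity of the fluid is the only source of dissipation.

For smooth cavities, the known results depend on the type of plate. If $\rho=0$ (Euler--Bernoulli), the system is exponentially stable. This was proved by Chueshov and Ryzhkova \cite{CR} with a Lyapunov functional, and by Avalos and Bucci \cite{AB1} with a resolvent estimate. If $\rho>0$ (Kirchhoff), strong solutions decay like $1/t$ \cite{AB2}. In \cite{AB1} the loss of exponential decay is attributed to the $H^1$ topology of the plate velocity, and it is regarded as an obstruction to optimal control on $(0,\infty)$.

We ask how far these results can be improved, or lost, by changing only the shape of the cavity. The question is suggested by Step~3 of the proof in \cite{AB1}, where the plate displacement is extended to a solenoidal field in $\cO$. Such an extension is expensive where the cavity is shallow. For the same reason, a motion of the plate dissipates much energy there. We determine the outcome of these competing effects when $\Omega$ is smooth and the cavity lies beneath it, with depth comparable to $\dist(x,\partial\Omega)^\alpha$. The optimal uniform decay rates of strong solutions, in the energy norm, are as follows (Theorems~\ref{t:exp} and~\ref{t:rates}).
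\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c|c|c}
 & 0\le\alpha\le\frac43 & \frac43<\alpha<\frac53 & \frac53\le\alpha\le2 & \alpha>2\\ \hline
\rho=0 & \text{exponential} & \text{exponential} & \text{exponential} & \text{no rate}\\
\rho>0 & t^{-1} & t^{-1/(5-3\alpha)} & \text{exponential} & \text{no rate}
\end{array}
\]
Thus viscosity alone can stabilize a Kirchhoff plate exponentially, and it can fail to do so for an Euler--Bernoulli plate. These cavities are not smooth along $\partial\Omega$, so there is no conflict with \cite{CR,AB1,AB2}.

To our knowledge, exponential decay for this coupling with $\rho>0$ was previously obtained only with additional dissipation in the plate; see Peralta \cite{Per} for the thermoelastic case. Other later work includes Gevrey regularity for an undamped beam \cite{BT} and small-data decay for a nonlinear model with a damped plate \cite{BKLM}. In both, the depth is bounded away from zero.

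As in \cite{AB1,AB2}, we work in the frequency domain, and we borrow several other ideas. Explicit solenoidal fields in a thin gap, and the inverse cube of the depth which measures their cost, come from lubrication theory and from studies of contact \cite{GVH,GH}. Weighted solutions of the divergence equation go back to works such as \cite{DLG}. The radial multiplier is classical for plates \cite{Lag}, and the efficiency of a damping which is singular at the boundary was shown for the string in \cite{CC}. Two steps are specific to the present problem. For the upper bound, the multiplier is built from the horizontal \emph{flux of the fluid}, mollified at the scale of a wavelength. This requires neither pressure estimates nor regularity of the rigid wall. For the lower bound, quasimodes are selected by averaging over the buckling modes of $\Omega$, so that no symmetry is needed.

In the final section we return to the infinite horizon control problem raised in \cite{AB1}.

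\section{The PDE model, statement of the main results}

Let $\Omega\subset\R^2$ be a bounded connected open set with $C^\infty$ boundary. We write points of $\R^3$ as $(x,z)$, with $x\in\R^2$, and identify $\Omega$ with $\Omega\times\{0\}$. Fix $r_0>0$ so small that normal coordinates are valid within distance $2r_0$ of $\partial\Omega$. Fix also $d\in C^\infty(\overline\Omega)$ which equals $\dist(x,\partial\Omega)$ where this distance is less than $r_0$, and is at least $r_0$ in the rest of $\Omega$. We set $d=0$ outside $\Omega$.

Our standing assumption is that the open set $\cO\subset\R^3$ satisfies
\begin{equation}\label{e:geom}
\{x\in\Omega,\ -c_0\,d(x)^\alpha<z<0\}\ \subset\ \cO\ \subset\ \{x\in\Omega,\ -C_0\,d(x)^\alpha<z<0\}
\end{equation}
for some $\alpha\ge0$ and $0<c_0\le C_0$. Nothing else is required of the rigid wall $S=\partial\cO\setminus\overline\Omega$. A vertical wall corresponds to $\alpha=0$, an acute wedge to $\alpha=1$, and a cusp to $\alpha>1$. The model is
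\begin{subequations}\label{e:model}
\begin{align}
&u_t-\Delta u+\nabla p=0,\qquad \dv u=0 &&\text{in }\cO,\\
&u=0\ \text{ on }S,\qquad u=(0,0,w_t) &&\text{on }\Omega,\\
&w_{tt}-\rho\Delta w_{tt}+\Delta^2w=p|_\Omega &&\text{in }\Omega,\\
&w=\partial_\nu w=0 &&\text{on }\partial\Omega .
\end{align}
\end{subequations}

We denote $L^2$ inner products and norms by $(\cdot,\cdot)$ and $\|\cdot\|$, and the $L^2$ norm on a subset $U$ by $\|\cdot\|_U$. Functions in $H^k_0(\Omega)$ are extended by zero. We put
\[
(v,\zeta)_\rho=(v,\zeta)+\rho(\nabla v,\nabla\zeta),\qquad
W=\Big\{w\in H^2_0(\Omega):\int_\Omega w=0\Big\}.
\]
Let $\bV$ be the space of solenoidal fields $u\in H^1(\{z<0\})^3$ which vanish a.e.\ outside $\cO$, and whose trace on $\{z=0\}$ has the form $(0,0,\gamma u)$ with $\gamma u\in H^2_0(\Omega)$. By the divergence theorem, $\gamma u\in W$. Let $X_\rho$ be the closure of $\{(u,\gamma u):u\in\bV\}$ in $L^2(\cO)^3\times L^2(\Omega)$ if $\rho=0$, and in $L^2(\cO)^3\times H^1_0(\Omega)$ if $\rho>0$. The energy space is
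\[
\bH_\rho=\{Y=[u,w,v]:(u,v)\in X_\rho,\ w\in W\},\qquad
\|Y\|^2=\|u\|^2+\|\Delta w\|^2+\|v\|_\rho^2 .
\]

Since $\cO$ is not smooth, we define the generator $A=A_\rho$ through the usual weak form of \eqref{e:model} (cf.\ \cite{CR,AC}). For elements $[u,w,v]$ and $[\dot u,\dot w,\dot v]$ of $\bH_\rho$, the relation $A[u,w,v]=[\dot u,\dot w,\dot v]$ means that $u\in\bV$, $\dot w=v=\gamma u$, and
\begin{equation}\label{e:gen}
(\dot u,\psi)+(\dot v,\gamma\psi)_\rho+(\nabla u,\nabla\psi)+(\Delta w,\Delta\gamma\psi)=0\qquad\forall\psi\in\bV .
\end{equation}
By the definition of $X_\rho$, this determines $(\dot u,\dot v)$ uniquely. The choice $\psi=u$ gives $\operatorname{Re}(AY,Y)=-\|\nabla u\|^2$. The operator $I-A$ is onto, by the Lax--Milgram lemma for the form
\[
(u,\psi)+(\gamma u,\gamma\psi)_\rho+(\nabla u,\nabla\psi)+(\Delta\gamma u,\Delta\gamma\psi)
\]
on $\bV$. Hence $A$ is maximal dissipative and generates a contraction semigroup $e^{At}$ on $\bH_\rho$. The uniform decay of strong solutions is measured by
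\[
m(t)=\|e^{At}(I-A)^{-1}\|_{\mathcal L(\bH_\rho)} .
\]

\begin{theorem}[\textbf{Exponential decay}]\label{t:exp}
Assume \eqref{e:geom}. The semigroup $e^{At}$ is exponentially stable on $\bH_\rho$ if and only if
\[
0\le\alpha\le2\quad\text{when }\rho=0,\qquad\qquad \tfrac53\le\alpha\le2\quad\text{when }\rho>0 .
\]
\end{theorem}

\begin{theorem}[\textbf{The remaining exponents}]\label{t:rates}
Assume \eqref{e:geom}.
\begin{itemize}
\item[(i)] Let $\rho>0$, $0\le\alpha<5/3$ and $s=\min\{1,5-3\alpha\}$. There are $c,C>0$ such that
\[
c\,t^{-1/s}\le m(t)\le C\,t^{-1/s},\qquad t\ge1 .
\]
\item[(ii)] Let $\rho\ge0$ and $\alpha>2$. Then $e^{At}Y\to0$ as $t\to\infty$ for every $Y\in\bH_\rho$, but $m(t)=1$ for all $t\ge0$.
\end{itemize}
\end{theorem}

\begin{remarks}
\textbf{(i) (An example)} In the cavity
\[
\cO=\{|x|<1,\ -(1-|x|^2)^2<z<0\}
\]
the system is exponentially stable for every $\rho\ge0$. If the outer exponent $2$ is increased by any amount, it is exponentially stable for no $\rho\ge0$.

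\smallskip\noindent
\textbf{(ii) (The three thresholds)} The following heuristics are not used in the proofs. A deformation of width $r$, at distance $r$ from the edge, relaxes at the rate $r^{3\alpha-6}$. A Kirchhoff wave of frequency $\beta$ loses a fraction $\min\{1,\beta^{3\alpha-5}\}$ of its energy at each reflection, and a fraction $\beta^{-1}$ while crossing $\Omega$. Comparing these quantities with $1$ and with each other gives the values $2$, $5/3$ and $4/3$.
\end{remarks}

Below, $\lesssim$ and $\simeq$ denote bounds with constants which may depend on the geometry, on $\rho$ and on fixed exponents, but not on the frequency parameters $\beta,\Lambda$. For $0<\tau\le r_0/4$ we use the cutoff $\chi_\tau=\chi_*(d/\tau)$, where $\chi_*$ is smooth, vanishes on $(-\infty,2]$ and equals $1$ on $[3,\infty)$. We recall Hardy's inequalities
\begin{equation}\label{e:hardy}
\|d^{-1}\zeta\|\lesssim\|\nabla\zeta\|\ \text{ on }H^1_0(\Omega),\qquad
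\|d^{-2}\zeta\|+\|d^{-1}\nabla\zeta\|\lesssim\|\Delta\zeta\|\ \text{ on }H^2_0(\Omega).
\end{equation}

\section{Resolvent estimates}

Write $R(i\beta;A)=(i\beta-A)^{-1}$. We shall appeal to the following criteria.

\begin{theorem}\label{t:criteria}
Let $A$ generate a contraction semigroup on a Hilbert space.
\begin{itemize}
\item[(a)] \emph{\cite{Pr}} The semigroup is exponentially stable if and only if $i\R\subset\varrho(A)$ and $\sup_{\beta\in\R}\|R(i\beta;A)\|<\infty$.
\item[(b)] \emph{\cite{BoT}} If $i\R\subset\varrho(A)$ and $\|R(i\beta;A)\|=O(|\beta|^s)$ as $|\beta|\to\infty$, with $s>0$, then $\|e^{At}(I-A)^{-1}\|=O(t^{-1/s})$.
\item[(c)] \emph{\cite{ArB}} If $\sigma(A)\cap i\R$ is countable and contains no eigenvalue, then every orbit tends to zero.
\end{itemize}
\end{theorem}

\subsection{Preliminary step: fluxes and liftings}

We first record what the dissipation controls.

\begin{lemma}\label{l:flux}
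For $u\in\bV$ let $q(x)=-\int_{-\infty}^0(u^1,u^2)(x,z)\,dz$. Then $q\in H^1(\R^2)^2$ vanishes outside $\Omega$, $\gamma u=\dv q$, and
\begin{gather}
\|d^{-3\alpha/2}q\|+\|d^{-\alpha/2}\nabla q\|\lesssim\|\nabla u\|,\label{e:flux}\\
\|u\|+\|\gamma u\|_{H^{1/2}(\R^2)}+\|d^{-1/2}\gamma u\|\lesssim\|\nabla u\| .\label{e:trace}
\end{gather}
\end{lemma}

\begin{proof}
Integration of $\dv u=0$ in $z$ gives $\gamma u=\dv q$. Both $u$ and $\nabla u$ vanish a.e.\ for $z<-\ell(x)$, where $\ell=C_0d^\alpha$. The Cauchy--Schwarz and Poincar\'e inequalities on vertical segments give
\[
|q|^2\le \ell\int|u|^2dz\le \ell^3\int|\partial_zu|^2dz,\qquad |\nabla q|^2\le \ell\int|\nabla u|^2dz .
\]
This proves \eqref{e:flux} and the bound on $\|u\|$. The $H^{1/2}$ bound is then the trace theorem in the half-space. Finally, $u(\cdot,z)\in H^1_0(\Omega)^3$ for a.e.\ $z$, and $|\gamma u|^2\le2\int|u||\partial_zu|\,dz$. So \eqref{e:hardy} yields $\|d^{-1/2}\gamma u\|^2\le2\|d^{-1}u\|\|\partial_zu\|\lesssim\|\nabla u\|^2$.
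\end{proof}

Conversely, a prescribed flux can be carried by a layer of chosen thickness $\delta$. Let $\delta\in C^\infty(\Omega)$ satisfy
\begin{equation}\label{e:delta}
0<\delta\le c_0d^\alpha,\qquad \delta\lesssim d,\qquad |\nabla^k\delta|\lesssim\delta\, d^{-k}\quad(k=1,2).
\end{equation}
Fix a smooth real function $\theta$, equal to $0$ on $(-\infty,-\frac23]$ and to $1$ on $[-\frac13,\infty)$. For $Q\in H^2(\Omega)^2$ with compact support, set
\[
L_\delta Q=(-\partial_z\Psi,\ \dv_x\Psi),\qquad \Psi(x,z)=\theta\big(z/\delta(x)\big)\,Q(x).
\]
This field is solenoidal, vanishes outside $\cO$, and has trace $(0,0,\dv Q)$. In particular it belongs to $\bV$ if $Q\in C_c^\infty(\Omega)^2$. By \eqref{e:delta}, all derivatives of $\theta(z/\delta)$ of order $k\le2$ are $O(\delta^{-k})$. Integrating over $-\delta<z<0$, we find
\begin{equation}\label{e:L}
\begin{split}
\|L_\delta Q\|^2&\lesssim\int_\Omega\big(\delta^{-1}|Q|^2+\delta|\nabla Q|^2\big),\\
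\|\nabla L_\delta Q\|^2&\lesssim\int_\Omega\big(\delta^{-3}|Q|^2+\delta^{-1}|\nabla Q|^2+\delta|\nabla^2Q|^2\big).
\end{split}
\end{equation}

The next lemma replaces the Stokes extension used in \cite{CR,AB1}.

\begin{lemma}\label{l:lift}
Let $1<a\le2$, $a\ge\alpha$ and $\Lambda\ge0$. For every $\zeta\in W$ there is $\psi\in\bV$ with $\gamma\psi=\zeta$ and
\begin{equation}\label{e:lift}
\|\nabla\psi\|^2+\Lambda^2\|\psi\|^2\lesssim\int_\Omega\big(d^{2-3a}+\Lambda^2d^{2-a}\big)\big(|\zeta|^2+d^2|\nabla\zeta|^2\big).
\end{equation}
If $\zeta$ is real, $\psi$ can be taken real.
\end{lemma}

\begin{proof}
The right-hand side is finite by \eqref{e:hardy}. Put $\omega(r)=(r^{-3a}+\Lambda^2r^{-a})^{-1}$, and write $\omega$ also for $\omega(d(x))$. Uniformly in $\Lambda$, we have $a\le r\omega'/\omega\le3a$ and $|r^k\omega^{(k)}|\le C_k\,\omega$.

\smallskip\noindent
\emph{1. A weighted Poincar\'e inequality.} If $f\in H^1_{\rm loc}(0,r_0]$ and $f(r_0)=0$, then for $0<\epsilon<r_0$
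\[
(a-1)\int_\epsilon^{r_0}\frac{\omega}{r^2}|f|^2\le\int_\epsilon^{r_0}\Big(\frac\omega r\Big)'|f|^2\le2\int_\epsilon^{r_0}\frac\omega r|f||f'| ,
\]
since the boundary term at $\epsilon$ is nonpositive. Hence $\int_0^{r_0}\omega r^{-2}|f|^2\lesssim\int_0^{r_0}\omega|f'|^2$.

Let $\eta\in H^1_{\rm loc}(\Omega)$ have mean zero on the connected set $\Omega'=\{d>r_0/2\}$. Apply the last inequality to $(1-\chi_{r_0/4})\eta$ along the normals to $\partial\Omega$. On $\Omega'$ the ratio $\sup\omega/\inf\omega$ is bounded uniformly in $\Lambda$, and the ordinary Poincar\'e inequality applies. Together these give
\begin{equation}\label{e:wp}
\int_\Omega\omega\, d^{-2}|\eta|^2\lesssim\int_\Omega\omega|\nabla\eta|^2 .
\end{equation}

\noindent
\emph{2. The flux.} The functions $\eta$ as above with $\int\omega|\nabla\eta|^2<\infty$ form a Hilbert space. By \eqref{e:wp} and the Riesz theorem, it contains an element $P$ with $\int\omega\nabla P\cdot\nabla\bar\eta=-\int\zeta\bar\eta$ for all such $\eta$. As $\int\zeta=0$, the mean value condition on $\eta$ can be dropped in this identity. So $Q=\omega\nabla P$ satisfies
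\[
\dv Q=\zeta,\qquad\int_\Omega\omega^{-1}|Q|^2\lesssim\int_\Omega\omega^{-1}d^2|\zeta|^2 .
\]
Let $D$ be the disc with centre $x$ and radius $\frac14\dist(x,\partial\Omega)$. After rescaling $2D$ to unit size, the coefficient $\omega/\omega(d(x))$ is bounded below and bounded in $C^3$, uniformly in $x$ and $\Lambda$. The interior $H^3$ estimate for $\dv(\omega\nabla P)=\zeta$, applied to $P$ minus its mean on $2D$, gives
\[
\sum_{k=0}^2\int_Dd^{2k}|\nabla^kQ|^2\lesssim\int_{2D}\big(|Q|^2+d^2|\zeta|^2+d^4|\nabla\zeta|^2\big).
\]
We divide by $\omega(d(x))$ and sum over a Whitney covering, to obtain
\begin{equation}\label{e:Q}
\sum_{k=0}^2\int_\Omega\omega^{-1}d^{2k}|\nabla^kQ|^2\lesssim\int_\Omega\omega^{-1}d^2\big(|\zeta|^2+d^2|\nabla\zeta|^2\big).
\end{equation}

\noindent
\emph{3. The lifting.} For small $c_1>0$, the function $\delta=c_1d^a$ satisfies \eqref{e:delta}. Denote the left-hand side of \eqref{e:Q} by $N(Q)^2$. By \eqref{e:L} and $\delta\lesssim d$, every compactly supported $Q'\in H^2(\Omega)^2$ satisfies $\|\nabla L_\delta Q'\|+\Lambda\|L_\delta Q'\|\lesssim N(Q')$. Dominated convergence shows that $N(Q-\chi_\tau Q)\to0$ as $\tau\to0$. Thus $L_\delta(\chi_\tau Q)$ converges in $H^1$ to a field $\psi$ with trace $(0,0,\zeta)$. This field lies in $\bV$ and satisfies \eqref{e:lift}. For real $\zeta$, take its real part.
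\end{proof}

\subsection{Spectral analysis}

Let $\beta\in\R$, $Y=[u,w,v]\in\cD(A)$ and $F=[u^*,w^*,v^*]=(i\beta-A)Y$. By \eqref{e:gen}, this means that $v=\gamma u=i\beta w-w^*$ and that, for all $\psi\in\bV$,
\begin{equation}\label{e:res}
i\beta\big[(u,\psi)+(v,\gamma\psi)_\rho\big]+(\nabla u,\nabla\psi)+(\Delta w,\Delta\gamma\psi)=(u^*,\psi)+(v^*,\gamma\psi)_\rho .
\end{equation}
Taking $\psi=u$, we get
\[
\|\nabla u\|^2+i\beta\big(\|u\|^2+\|v\|_\rho^2-\|\Delta w\|^2\big)=(u^*,u)+(v^*,v)_\rho+(\Delta w,\Delta w^*).
\]
The real part, and then the imaginary part combined with \eqref{e:trace}, yield
\begin{gather}
\|\nabla u\|^2\le\|F\|\|Y\|,\label{e:diss}\\
\|Y\|^2\le2\rho\|\nabla v\|^2+C\big(1+|\beta|^{-1}\big)\|F\|\|Y\|\qquad(\beta\ne0).\label{e:equi}
\end{gather}
Any point of $\sigma(A)\cap i\R$ lies on the boundary of the spectrum, and so is an approximate eigenvalue. Therefore an a priori bound $\|Y\|\le M\|F\|$ implies both $i\beta\in\varrho(A)$ and $\|R(i\beta;A)\|\le M$.

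\begin{proposition}\label{p:spec}
Let $\rho\ge0$ and $\alpha\ge0$.
\begin{itemize}
\item[(a)] $i\R\setminus\{0\}\subset\varrho(A)$. For $|\beta|\ge1$, one has $\|R(i\beta;A)\|\lesssim1$ if $\rho=0$, and $\|R(i\beta;A)\|\lesssim|\beta|$ if $\rho>0$.
\item[(b)] $0\in\varrho(A)$ if and only if $\alpha\le2$. In all cases $A$ is injective.
\end{itemize}
\end{proposition}

Part (a) extends the high-frequency bounds of \cite{AB1,AB2} to the present cavities.

\begin{proof}
\emph{1. Nonzero frequencies.} For $\rho=0$, use \eqref{e:equi}. For $\rho>0$, interpolation, \eqref{e:trace}, \eqref{e:diss} and Young's inequality give
\begin{align*}
\|\nabla v\|^2\le C\|v\|_{H^{1/2}}^{4/3}\|\Delta v\|^{2/3}
&\le C\big(\|F\|\|Y\|\big)^{2/3}\big(|\beta|\|Y\|+\|F\|\big)^{2/3}\\
&\le\frac{1}{4\rho}\|Y\|^2+C(1+\beta^2)\|F\|^2 .
\end{align*}
With \eqref{e:equi}, this implies $\|Y\|\lesssim(|\beta|+|\beta|^{-1})\|F\|$.

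\smallskip\noindent
\emph{2. The origin, for $\alpha\le2$.} Let $\beta=0$, so that $v=-w^*$. Lemma~\ref{l:lift} with $a=2$, $\Lambda=0$, and \eqref{e:hardy}, provide $\psi\in\bV$ with $\gamma\psi=w$ and $\|\nabla\psi\|\lesssim\|\Delta w\|$. Using it in \eqref{e:res} gives $\|\Delta w\|\lesssim\|\nabla u\|+\|F\|$. Hence $\|Y\|\lesssim\|\nabla u\|+\|F\|$, and \eqref{e:diss} gives $\|Y\|\lesssim\|F\|$.

\smallskip\noindent
\emph{3. The origin, for $\alpha>2$.} Suppose that $0\in\varrho(A)$. Take a nonzero smooth function $\zeta$ of mean zero, supported in the unit disc. For small $r$ put $w^*=\zeta((\cdot-x_r)/r)$, where $d(x_r)=2r$, and solve $-AY=[0,w^*,0]$. By \eqref{e:diss}, $\|\nabla u\|\lesssim\|\Delta w^*\|\simeq r^{-1}$. Since $\dv q=\gamma u=-w^*$, estimate \eqref{e:flux} gives
\[
r^2\simeq\|w^*\|^2=(q,\nabla w^*)\lesssim r^{3\alpha/2}\|\nabla u\|\|\nabla w^*\|\lesssim r^{3\alpha/2-1}.
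\]
This is impossible as $r\to0$.

Finally, let $AY=0$. Then $u=0$ and $v=0$ by \eqref{e:diss}. Test \eqref{e:res} with $L_\delta Q$, where $\delta=c_0d^\alpha$ and $Q\in C_c^\infty(\Omega)^2$. This shows that $\Delta^2w$ is a constant $c$. So $\|\Delta w\|^2=c\int\bar w=0$.
\end{proof}

\subsection{High frequencies for the Kirchhoff plate}

The following estimate is where the shallow edge produces a gain.

\begin{proposition}\label{p:upper}
Let $\rho>0$ and $\alpha\ge4/3$. Then
\[
\|R(i\beta;A)\|\lesssim1+|\beta|^{5-3\alpha},\qquad|\beta|\ge1 .
\]
\end{proposition}

\begin{proof}
By complex conjugation we may take $\beta\ge1$. We may also suppose that $\|F\|\le\|Y\|$. Then
\begin{equation}\label{e:apriori}
\|\nabla u\|\le\|Y\|,\qquad\|v\|_{H^1}\lesssim\|Y\|,\qquad\|\Delta v\|\le2\beta\|Y\| .
\end{equation}
Fix $\epsilon\in(0,r_0/8)$ with $32\rho\epsilon^2\le1$. Put $\tau=\epsilon/\beta$ and $\chi=\chi_\tau$. Let $J$ be convolution on $\R^2$ with a standard radial mollifier supported in $\{|x|\le\tau\}$. With $q$ the flux of $u$, define
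\[
\tilde v=Jv=\dv Jq,\qquad G=x\,\tilde v-\tfrac52Jq,\qquad Q=J(\chi G)\in C_c^\infty(\Omega)^2 .
\]
The functions $\tilde v$ and $G$ are smooth, with supports in a fixed bounded set, and
\[
\dv G=x\cdot\nabla\tilde v-\tfrac12\tilde v .
\]
Our test field is $\psi=L_\delta Q$ with $\delta=c_0d^\alpha$. Its trace is $\gamma\psi=J\dv(\chi G)$.

\medskip\noindent
\emph{Step 1. (The edge layer)} Let $U=\{x\in\R^2:d(x)\le3\tau\}$, which contains the support of $1-\chi$. By \eqref{e:flux},
\[
\|\nabla^kJq\|_U\lesssim\beta^k\|q\|_{\{d\le4\tau\}}\lesssim\beta^{k-3\alpha/2}\|\nabla u\|,\qquad k\le4 .
\]
Consequently, for $k\le3$,
\begin{equation}\label{e:layer}
\|\nabla^k\tilde v\|_U+\|\nabla^k((1-\chi)G)\|\lesssim\beta^{k+1-3\alpha/2}\|\nabla u\| .
\end{equation}

\noindent
\emph{Step 2. (Size of the test field)} If $x\in\operatorname{supp}\chi$ and $|y-x|\le\tau$, then $d(y)\simeq d(x)$. So powers of $d$ can be moved across both convolutions in the definition of $Q$, at the cost of a constant. In $\tilde v=\dv Jq$, the derivative may be placed on the mollifier or on $q$. These two choices and \eqref{e:flux} give, respectively,
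\[
\|d^{-3\alpha/2}\chi G\|\lesssim\beta\|\nabla u\|,\qquad\|d^{-\alpha/2}\chi G\|\lesssim\|\nabla u\| .
\]
Moreover, by \eqref{e:layer} with $k=1$ and the hypothesis $\alpha\ge4/3$,
\[
\|\nabla(\chi G)\|\lesssim\|v\|_{H^1}+\|\nabla q\|+\beta^{2-3\alpha/2}\|\nabla u\|\lesssim\|Y\| .
\]
Each further derivative, placed on the outer mollifier, costs a factor $\beta$. Hence for $k\le2$
\[
\|d^{-3\alpha/2}Q\|\lesssim\beta\|Y\|,\qquad\|d^{-\alpha/2}\nabla^kQ\|+\|\nabla^{k+1}Q\|\lesssim\beta^k\|Y\| .
\]
From \eqref{e:L} we conclude that
\begin{equation}\label{e:psi}
\|\psi\|\lesssim\|Y\|,\qquad\|\nabla\psi\|\lesssim\beta\|Y\|,\qquad\|\nabla^k\gamma\psi\|\lesssim\beta^k\|Y\|\quad(k\le2).
\end{equation}

\noindent
\emph{Step 3. (The multiplier identity)} On $H^2(\R^2)$ define
\[
\cB(\xi,\zeta)=(\Delta\xi,\Delta\zeta)-\rho\beta^2(\nabla\xi,\nabla\zeta).
\]
Multiply \eqref{e:res} by $i\beta$ and use $i\beta w=v+w^*$. This gives
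\begin{align*}
\cB(v,\gamma\psi)={}&\beta^2\big[(u,\psi)+(v,\gamma\psi)\big]-i\beta(\nabla u,\nabla\psi)\\
&-(\Delta w^*,\Delta\gamma\psi)+i\beta\big[(u^*,\psi)+(v^*,\gamma\psi)_\rho\big].
\end{align*}
Since $J$ is self-adjoint and commutes with derivatives, the left-hand side equals $\cB(\tilde v,\dv(\chi G))$. By \eqref{e:trace} and \eqref{e:psi},
\begin{equation}\label{e:B1}
|\cB(\tilde v,\dv(\chi G))|\lesssim\beta^2\big(\|\nabla u\|+\|F\|\big)\|Y\| .
\end{equation}
On the other hand, \eqref{e:layer} gives
\begin{equation}\label{e:B2}
|\cB(\tilde v,\dv((1-\chi)G))|\lesssim\beta^{7-3\alpha}\|\nabla u\|^2 .
\end{equation}
Integration by parts in $\R^2$ shows that
\[
\operatorname{Re}(\Delta\tilde v,\Delta(x\cdot\nabla\tilde v))=\|\Delta\tilde v\|^2,\qquad\operatorname{Re}(\nabla\tilde v,\nabla(x\cdot\nabla\tilde v))=0 .
\]
Therefore $\operatorname{Re}\cB(\tilde v,\dv G)=\frac12\|\Delta\tilde v\|^2+\frac12\rho\beta^2\|\nabla\tilde v\|^2$. Adding \eqref{e:B1} and \eqref{e:B2}, and using \eqref{e:diss}, we obtain
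\begin{equation}\label{e:obs}
\|\nabla\tilde v\|^2\lesssim\|F\|^{1/2}\|Y\|^{3/2}+\beta^{5-3\alpha}\|F\|\|Y\| .
\end{equation}

\noindent
\emph{Step 4. (Removal of the mollifier)} By Plancherel's theorem and \eqref{e:apriori}, we have $\|\nabla(v-\tilde v)\|\le\tau\|\Delta v\|\le2\epsilon\|Y\|$. Thus \eqref{e:equi} gives
\[
\|Y\|^2\le16\rho\epsilon^2\|Y\|^2+4\rho\|\nabla\tilde v\|^2+C\|F\|\|Y\| .
\]
The first term on the right is at most $\frac12\|Y\|^2$. Now \eqref{e:obs} and Young's inequality yield $\|Y\|\lesssim(1+\beta^{5-3\alpha})\|F\|$.
\end{proof}

\section{Optimality, proof of the main results}

We now show that the powers of $\beta$ found above cannot be lowered when $\rho>0$ and $\alpha<5/3$.

\begin{proposition}\label{p:lower}
Let $\rho>0$, $0\le\alpha<5/3$ and $s=\min\{1,5-3\alpha\}$. For every sufficiently large $\Lambda$ there is $\beta\simeq\Lambda$ such that $\|R(i\beta;A)\|\gtrsim\Lambda^s$.
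\end{proposition}

\subsection{Preliminary step: quasimodes and buckling modes}

The first lemma allows us to measure the error of a quasimode in the norm dual to the dissipation. For $\beta\ne0$ and $\phi,\psi\in\bV$, put
\[
\mathfrak a_\beta(\phi,\psi)=i\beta(\phi,\psi)+(\nabla\phi,\nabla\psi)+\frac1{i\beta}\big[(\Delta\gamma\phi,\Delta\gamma\psi)-\beta^2(\gamma\phi,\gamma\psi)_\rho\big].
\]

\begin{lemma}\label{l:dual}
Let $\phi\in\bV$ be real, and suppose that $|\mathfrak a_\beta(\phi,\psi)|\le E\|\nabla\psi\|$ for all $\psi\in\bV$. Then $\|\gamma\phi\|_\rho^2\le E^2\|R(i\beta;A)\|$.
\end{lemma}

\begin{proof}
Let $F=[\phi,0,\gamma\phi]$ and $[u,w,v]=R(i\beta;A)F$. Then $w=v/(i\beta)$, and \eqref{e:res} with $\psi=\phi$ reads $\mathfrak a_\beta(u,\phi)=\|F\|^2$. Since $\phi$ is real, $\mathfrak a_\beta(u,\phi)=\mathfrak a_\beta(\phi,\bar u)$. By \eqref{e:diss},
\[
\|F\|^2\le E\|\nabla u\|\le E\,\|R(i\beta;A)\|^{1/2}\|F\| .\qedhere
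\]
\end{proof}

Next, let $b_j\in H^2_0(\Omega)$ be real eigenfunctions of the buckling problem
\begin{equation}\label{e:buck}
(\Delta b_j,\Delta\zeta)=\kappa_j^2(\nabla b_j,\nabla\zeta)\qquad\forall\zeta\in H^2_0(\Omega),
\end{equation}
with $0<\kappa_1\le\kappa_2\le\cdots$. We choose them so that the functions $e_j=\Delta b_j$ are orthonormal in $L^2(\Omega)$. The fields $\kappa_j\nabla b_j$ are then orthonormal too. In $\Omega$ we have
\[
\Delta e_j+\kappa_j^2e_j=0,\qquad\text{and}\qquad h_j:=e_j+\kappa_j^2b_j\ \text{ is harmonic}.
\]
The min-max principle gives $\kappa_j^2\simeq j$. Indeed, the inequality $\|\nabla\zeta\|^2\le\|\zeta\|\|\Delta\zeta\|$ shows that $\kappa_j^2$ is at least the $j$-th Dirichlet eigenvalue of $-\Delta$. For the upper bound, use $j$ disjointly supported bumps of diameter $\simeq j^{-1/2}$.

Given a large $\Lambda$, we restrict $j$ to the range $\Lambda^2\le j\le2\Lambda^2$, in which $\kappa_j\simeq\Lambda$. The arithmetic mean over this range is denoted by $\langle\,\cdot\,\rangle$. From now on
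\[
\chi=\chi_{1/\Lambda},\qquad U=\{x\in\Omega:d(x)<3/\Lambda\},\qquad\mu_j=\int_\Omega b_j .
\]

\begin{lemma}\label{l:avg}
The following pointwise bounds hold:
\begin{align}
\langle|\nabla^ke_j|^2\rangle&\lesssim\Lambda^{2k}\quad(k\le3)&&\text{where }d\ge1/\Lambda,\label{e:A}\\
\langle|h_j|^2+d^2|\nabla h_j|^2\rangle&\lesssim(\Lambda d)^{-1}&&\text{where }d\ge1/\Lambda,\label{e:Bh}\\
\langle|b_j|^2+d^2|\nabla b_j|^2\rangle&\lesssim\Lambda^{-2}d^2&&\text{in }U.\label{e:C}
\end{align}
In addition,
\begin{equation}\label{e:D}
\langle\|d^{1/2}h_j\|^2\rangle\lesssim\Lambda^{-1},\qquad\langle\mu_j^2\rangle\lesssim\Lambda^{-5}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{1. The oscillating part.} Let $\eta$ be a standard radial mollifier of radius $c/\Lambda$, with $c$ small, and let $d(x)\ge1/\Lambda$. By the mean value property of the Helmholtz equation, $e_j*\eta=\lambda_je_j$ near $x$. Here $\lambda_j=\int\eta(y)\cos(\kappa_jy_1)\,dy\ge\frac12$. Bessel's inequality gives
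\[
\sum_j|\nabla^ke_j(x)|^2\le4\|\nabla^k\eta\|^2\lesssim\Lambda^{2k+2},
\]
which is \eqref{e:A}.

\smallskip\noindent
\emph{2. The harmonic part.} Let $r=d(x)\ge1/\Lambda$. By the mean value property, each of the numbers $h_j(x)$, $r\partial_1h_j(x)$, $r\partial_2h_j(x)$ has the form $(h_j,\eta)$. Here $\eta$ is independent of $j$, is supported where $d\simeq r$, and satisfies $\|\eta\|\lesssim r^{-1}$.

Let $g\in H^2(\Omega)\cap H^1_0(\Omega)$ solve $-\Delta g=\eta$. Then $\|g\|_{H^2}\lesssim r^{-1}$, and $\|\nabla g\|\lesssim\|d\,\eta\|\lesssim1$ by \eqref{e:hardy}. We use the Poincar\'e inequality along the normals, and the trace inequality $\|f\|^2_{L^2(\{d=t\})}\lesssim\|f\|\|f\|_{H^1}$, which is uniform for small $t$. They give
\[
\Lambda^2\|g\|_U^2\lesssim\|\nabla g\|_U^2\lesssim(\Lambda r)^{-1}.
\]
Hence $\|\eta+\Delta(\chi g)\|^2+\Lambda^2\|\nabla((1-\chi)g)\|^2\lesssim\Lambda/r$. By \eqref{e:buck} with $\zeta=\chi g$,
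\begin{align*}
(h_j,\eta)&=(e_j,\eta)+\kappa_j^2(\nabla b_j,\nabla g)\\
&=\big(e_j,\eta+\Delta(\chi g)\big)+\kappa_j\big(\kappa_j\nabla b_j,\nabla((1-\chi)g)\big).
\end{align*}
Bessel's inequality for the two orthonormal systems yields $\sum_j|(h_j,\eta)|^2\lesssim\Lambda/r$. This is \eqref{e:Bh}.

\smallskip\noindent
\emph{3. The edge layer.} Let $x\in\Omega$, and let $D$ be the disc with centre $x$ and radius $\frac12\dist(x,\partial\Omega)$. For $\zeta\in H^2_0(\Omega)$, the Sobolev inequality on $D$ and \eqref{e:hardy} give
\[
|\zeta(x)|\lesssim d(x)\big(\|d^{-2}\zeta\|_D+\|\nabla^2\zeta\|_D\big)\lesssim d(x)\|\Delta\zeta\| .
\]
So $\sum_j|b_j|^2\lesssim d^2$ in $\Omega$, by Bessel's inequality in $H^2_0(\Omega)$. If $x\in U$, then $\kappa_jd(x)\lesssim1$. Interior estimates for $\Delta^2b_j+\kappa_j^2\Delta b_j=0$ on $D$ then give
\[
|b_j(x)|^2+d(x)^2|\nabla b_j(x)|^2\lesssim d(x)^{-2}\|b_j\|_D^2 .
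\]
Summation in $j$ proves \eqref{e:C}.

\smallskip\noindent
\emph{4. The integral bounds.} The Poincar\'e inequality in $U$ gives $\|h_j\|_U\le1+\kappa_j^2\|b_j\|_U\lesssim1+\Lambda\|\nabla b_j\|\lesssim1$. With \eqref{e:Bh}, this proves the first part of \eqref{e:D}. Since $\int e_j=0$, we have $\kappa_j^2\mu_j=\int h_j$. As $d^{-1/2}$ is integrable,
\[
\kappa_j^4\mu_j^2\lesssim|U|\,\|h_j\|_U^2+\int_{\Omega\setminus U}d^{1/2}|h_j|^2 .
\]
By \eqref{e:Bh}, the mean of the right-hand side is $O(\Lambda^{-1})$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:lower}}

Put $a=\max\{\alpha,4/3\}$. Then $4/3\le a<5/3$ and $s=5-3a$, so that
\[
\Lambda^{-3}\le\Lambda^{3a-7}=\Lambda^{-2-s}.
\]
Fix a real $\zeta_*\in C_c^\infty(\Omega)$ with integral $1$, and let $\Lambda$ be so large that $\zeta_*=0$ in $U$. We decompose
\[
b_j-\mu_j\zeta_*=\dv Q_j+\zeta_j,\qquad Q_j=\kappa_j^{-4}\chi\nabla e_j\in C_c^\infty(\Omega)^2 .
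\]
This defines $\zeta_j\in W$. The two summands will be lifted separately.

\medskip\noindent
\emph{Step 1. (Lifting the oscillating part)} The field $Q_j$ is supported in $\{d\ge2/\Lambda\}$, and by \eqref{e:A}
\begin{equation}\label{e:Qj}
\langle|\nabla^kQ_j|^2\rangle\lesssim\Lambda^{2k-6},\qquad k\le2 .
\end{equation}
For small $c_1>0$, the function $\delta=(c_1^{-1}d^{-a}+\Lambda)^{-1}$ satisfies \eqref{e:delta} uniformly in $\Lambda$, and $\Lambda\delta\le1$. Set $\phi_j'=L_\delta Q_j$. By \eqref{e:L},
\begin{align*}
\big\langle\|\nabla\phi_j'\|^2+\Lambda^2\|\phi_j'\|^2\big\rangle
&\lesssim\int_\Omega\delta^{-3}\sum_{k=0}^2\Lambda^{-2k}\langle|\nabla^kQ_j|^2\rangle\\
&\lesssim\Lambda^{-6}\int_{\{d\ge2/\Lambda\}}(d^{-3a}+\Lambda^3)\lesssim\Lambda^{3a-7}.
\end{align*}

\noindent
\emph{Step 2. (Lifting the remainder)} In $\Omega\setminus U$ we have $\dv Q_j=-\kappa_j^{-2}e_j$, and thus $\zeta_j=\kappa_j^{-2}h_j-\mu_j\zeta_*$. We use \eqref{e:Bh} and \eqref{e:D} there, and \eqref{e:C} and \eqref{e:Qj} in $U$. The result is
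\[
\langle|\zeta_j|^2+d^2|\nabla\zeta_j|^2\rangle\lesssim
\begin{cases}\Lambda^{-2}d^2&\text{in }U,\\ \Lambda^{-5}d^{-1}&\text{in }\Omega\setminus U.\end{cases}
\]
Let $\phi_j''$ be the real lifting of $\zeta_j$ given by Lemma~\ref{l:lift}. Then
\begin{align*}
\big\langle\|\nabla\phi_j''\|^2+\Lambda^2\|\phi_j''\|^2\big\rangle
&\lesssim\int_U(\Lambda^{-2}d^{4-3a}+d^{4-a})+\int_{\Omega\setminus U}(\Lambda^{-5}d^{1-3a}+\Lambda^{-3}d^{1-a})\\
&\lesssim\Lambda^{3a-7}+\Lambda^{a-5}+\Lambda^{-3}\lesssim\Lambda^{3a-7}.
\end{align*}
The first integral converges because $a<5/3$.

\medskip\noindent
\emph{Step 3. (Choice of a mode)} The real field $\phi_j=\phi_j'+\phi_j''\in\bV$ has trace $\gamma\phi_j=b_j-\mu_j\zeta_*$. Put
\[
E_j=\|\nabla\phi_j\|+\Lambda\|\phi_j\|+\Lambda^{-1}\|d^{1/2}h_j\|+\Lambda|\mu_j| .
\]
By Steps 1 and 2 and \eqref{e:D}, $\langle E_j^2\rangle\lesssim\Lambda^{-2-s}$. We fix an index $j$ with $E_j^2\lesssim\Lambda^{-2-s}$. For this index $|\mu_j|\lesssim\Lambda^{-2}$, and so for large $\Lambda$
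\begin{equation}\label{e:size}
\|\gamma\phi_j\|_\rho\ge\sqrt\rho\,\kappa_j^{-1}-C|\mu_j|\gtrsim\Lambda^{-1}.
\end{equation}

\noindent
\emph{Step 4. (The residual)} Choose $\beta=\kappa_j^2(1+\rho\kappa_j^2)^{-1/2}\simeq\Lambda$. Let $\psi\in\bV$ and $\xi=\gamma\psi$. From $b_j=\kappa_j^{-2}(h_j-\Delta b_j)$ we get
\[
(b_j,\xi)_\rho=(\rho+\kappa_j^{-2})(\nabla b_j,\nabla\xi)+\kappa_j^{-2}(h_j,\xi).
\]
By \eqref{e:buck}, the choice of $\beta$, and \eqref{e:trace},
\[
\big|(\Delta b_j,\Delta\xi)-\beta^2(b_j,\xi)_\rho\big|=\beta^2\kappa_j^{-2}|(h_j,\xi)|\lesssim\|d^{1/2}h_j\|\,\|\nabla\psi\| .
\]
Moving all derivatives onto $\zeta_*$, we also have
\[
\big|(\Delta\zeta_*,\Delta\xi)-\beta^2(\zeta_*,\xi)_\rho\big|\lesssim\beta^2\|\xi\|\lesssim\Lambda^2\|\nabla\psi\| .
\]
Together with $\|\psi\|\lesssim\|\nabla\psi\|$, these bounds give $|\mathfrak a_\beta(\phi_j,\psi)|\lesssim E_j\|\nabla\psi\|$. Lemma~\ref{l:dual} and \eqref{e:size} now yield $\|R(i\beta;A)\|\gtrsim\Lambda^{-2}E_j^{-2}\gtrsim\Lambda^s$. \qed

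\subsection{Proof of Theorems~\ref{t:exp} and~\ref{t:rates}}

\emph{The exponential cases.} Let $\alpha\le2$. By Proposition~\ref{p:spec}, $i\R\subset\varrho(A)$. The resolvent is bounded on $i\R$ if $\rho=0$, by the same proposition. It is also bounded there if $\rho>0$ and $\alpha\ge5/3$, by Proposition~\ref{p:upper}. Theorem~\ref{t:criteria}(a) gives exponential stability in both cases.

\medskip\noindent
\emph{The case $\rho>0$, $\alpha<5/3$.} Propositions~\ref{p:spec} and~\ref{p:upper} give $\|R(i\beta;A)\|=O(|\beta|^s)$. So $m(t)\lesssim t^{-1/s}$, by Theorem~\ref{t:criteria}(b).

For the converse, Proposition~\ref{p:lower} provides, for each large $\Lambda$, a number $\beta\simeq\Lambda$ and a unit vector $Y\in\cD(A)$ with $\|(i\beta-A)Y\|\le C_1\Lambda^{-s}$. Then
\[
\|(I-A)Y\|\lesssim\Lambda,\qquad\|e^{At}Y-e^{i\beta t}Y\|\le C_1t\,\Lambda^{-s}.
\]
For large $t$, take $\Lambda=(2C_1t)^{1/s}$. We obtain $\frac12\le\|e^{At}Y\|\lesssim m(t)\,t^{1/s}$. Since $m$ is nonincreasing, the lower bound extends to all $t\ge1$. This proves Theorem~\ref{t:rates}(i).

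\medskip\noindent
\emph{The case $\alpha>2$.} By Proposition~\ref{p:spec}, $\sigma(A)\cap i\R=\{0\}$, and $0$ is not an eigenvalue. All orbits therefore tend to zero, by Theorem~\ref{t:criteria}(c). As $0$ is an approximate eigenvalue, there are unit vectors $Y_n$ with $AY_n\to0$. For fixed $t$ we have $\|e^{At}Y_n\|\to1$ and $\|(I-A)Y_n\|\to1$, so $m(t)\ge1$. The reverse inequality holds for every contraction semigroup. This proves Theorem~\ref{t:rates}(ii).

\medskip
The last two cases exclude exponential stability, which completes the proof of Theorem~\ref{t:exp}. \qed

\section{The associated optimal control problem on an infinite horizon}

Consider the control system $Y'=AY+Bg$, $Y(0)=Y_0$, with controls in a Hilbert space $\mathcal U$, and the functional
\[
\mathcal J(g)=\int_0^\infty\big(\|Y(t)\|^2+\|g(t)\|_{\mathcal U}^2\big)\,dt .
\]
The \emph{finite cost condition} requires that every $Y_0\in\bH_\rho$ admit a control with $\mathcal J(g)<\infty$. When $e^{At}$ is exponentially stable, $g=0$ is such a control, whatever $B$ may be. So for $5/3\le\alpha\le2$, the obstruction pointed out in \cite{AB1} for the Kirchhoff plate disappears. For compact control operators, such as those describing finitely many distributed actuators, this range cannot be enlarged. The argument is an instance of Gibson's observation on compact feedback \cite{Gib}.

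\begin{corollary}
Assume \eqref{e:geom}, and let $B\in\mathcal L(\mathcal U,\bH_\rho)$ be compact. The finite cost condition holds if and only if $\alpha\le2$ when $\rho=0$, and $5/3\le\alpha\le2$ when $\rho>0$.
\end{corollary}

\begin{proof}
Only necessity remains. The finite cost condition for $\mathcal J$ implies that $A+BK$ generates an exponentially stable semigroup for some bounded $K$ \cite[Chapter~6]{CZ}. The resolvent of $A+BK$ is then bounded on $i\R$.

Outside the stated ranges, there are unit vectors $Y_n$ with $(i\beta_n-A)Y_n\to0$, where either $\beta_n\to\infty$ or $\beta_n=0$ for all $n$. In the first case, $(Y_n,Z)=(i\beta_n)^{-1}\big[(Y_n,A^*Z)+o(1)\big]\to0$ for every $Z\in\cD(A^*)$. In the second, every weak limit point of $(Y_n)$ lies in $\ker A=\{0\}$. Thus $Y_n\to0$ weakly in both cases, and $BKY_n\to0$ in norm. Hence $(i\beta_n-A-BK)Y_n\to0$, a contradiction.
\end{proof}

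We have not addressed the Riccati theory for the unbounded point and boundary controls proposed in \cite{AB1}. Our proofs also use the same exponent $\alpha$ along the whole edge; cavities which are shallow along only part of $\partial\Omega$ remain to be studied.

\begin{thebibliography}{99}

\bibitem{ArB} W.~Arendt and C.~J.~K.~Batty, Tauberian theorems and stability of one-parameter semigroups, \emph{Trans. Amer. Math. Soc.} \textbf{306} (1988), 837--852.

\bibitem{AB1} G.~Avalos and F.~Bucci, Exponential decay properties of a mathematical model for a certain fluid-structure interaction, arXiv:1403.6281 (2014).

\bibitem{AB2} G.~Avalos and F.~Bucci, Rational rates of uniform decay for strong solutions to a fluid-structure PDE system, \emph{J. Differential Equations} \textbf{258} (2015), 4398--4423.

\bibitem{AC} G.~Avalos and T.~Clark, A mixed variational formulation for the wellposedness and numerical approximation of a PDE model arising in a 3-D fluid-structure interaction, \emph{Evol. Equ. Control Theory} \textbf{3} (2014), 557--578.

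\bibitem{BT} M.~Badra and T.~Takahashi, Gevrey regularity for a system coupling the Navier--Stokes system with a beam equation, \emph{SIAM J. Math. Anal.} \textbf{51} (2019), 4776--4814.

\bibitem{BoT} A.~Borichev and Y.~Tomilov, Optimal polynomial decay of functions and operator semigroups, \emph{Math. Ann.} \textbf{347} (2010), 455--478.

\bibitem{BKLM} M.~Bukal, I.~Kukavica, L.~Li and B.~Muha, Exponential decay of solutions to a fluid-plate model with small initial data, arXiv:2607.23756 (2026).

\bibitem{CC} C.~Castro and S.~J.~Cox, Achieving arbitrarily large decay in the damped wave equation, \emph{SIAM J. Control Optim.} \textbf{39} (2001), 1748--1755.

\bibitem{CR} I.~Chueshov and I.~Ryzhkova, A global attractor for a fluid-plate interaction model, \emph{Commun. Pure Appl. Anal.} \textbf{12} (2013), 1635--1656.

\bibitem{CZ} R.~F.~Curtain and H.~Zwart, \emph{An Introduction to Infinite-Dimensional Linear Systems Theory}, Springer, 1995.

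\bibitem{DLG} R.~G.~Dur\'an and F.~L\'opez Garc\'ia, Solutions of the divergence and analysis of the Stokes equations in planar H\"older-$\alpha$ domains, \emph{Math. Models Methods Appl. Sci.} \textbf{20} (2010), 95--120.

\bibitem{GVH} D.~G\'erard-Varet and M.~Hillairet, Regularity issues in the problem of fluid structure interaction, \emph{Arch. Ration. Mech. Anal.} \textbf{195} (2010), 375--407.

\bibitem{Gib} J.~S.~Gibson, A note on stabilization of infinite dimensional linear oscillators by compact linear feedback, \emph{SIAM J. Control Optim.} \textbf{18} (1980), 311--316.

\bibitem{GH} C.~Grandmont and M.~Hillairet, Existence of global strong solutions to a beam-fluid interaction system, \emph{Arch. Ration. Mech. Anal.} \textbf{220} (2016), 1283--1333.

\bibitem{Lag} J.~E.~Lagnese, \emph{Boundary Stabilization of Thin Plates}, SIAM, 1989.

\bibitem{Per} G.~Peralta, Uniform exponential stability of a fluid-plate interaction model due to thermal effects, \emph{Evol. Equ. Control Theory} \textbf{9} (2020), 39--60.

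\bibitem{Pr} J.~Pr\"uss, On the spectrum of $C_0$-semigroups, \emph{Trans. Amer. Math. Soc.} \textbf{284} (1984), 847--857.

\end{thebibliography}

\end{document}
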